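\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{A}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Projected Solutions of Strongly Monotone Quasi-equilibrium Problems: a Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
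\maketitle

\begin{abstract}
Aussel, Jauny, Sultana and Valecha (arXiv:2506.22080, Theorem 2) state that a strongly monotone, Lipschitz-type quasi-equilibrium problem with a slowly varying constraint map has a unique projected solution, and that their first algorithm finds it at a linear rate. As printed, the theorem is false: existence, uniqueness and convergence can each fail for a quadratic bifunction in the plane. We add one hypothesis, an angle condition on subgradients, and give a short proof of the whole conclusion for the same algorithm and with the same constants. The condition is weaker than the property on which the original proof relies, and it is necessary if the result is to survive linear perturbations of the bifunction. The application to generalized Nash equilibrium problems follows with no added hypothesis.
\end{abstract}

\section{Introduction}

Given a closed convex set $\cD\subseteq\R^n$ and a bifunction $f:\cD\times\cD\to\R$, the equilibrium problem EP$(f,\cD)$ of Blum and Oettli \cite{BO} asks for $\bar y\in\cD$ with
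\begin{equation*}
f(\bar y,y)\ge 0,\quad\forall\,y\in\cD .
\end{equation*}
In a quasi-equilibrium problem QEP$(f,\cK)$, the fixed set is replaced by a map $\cK:\cC\rightrightarrows\R^n$, and one looks for $\bar x\in\cC$ solving EP$(f,\cK(\bar x))$. The choice $f(x,y)=\ip{F(x)}{y-x}$ gives a quasi-variational inequality (QVI). When the values of $\cK$ leave $\cC$, one asks only that $\bar x$ be the projection onto $\cC$ of a solution of EP$(f,\cK(\bar x))$. These projected solutions are due to Aussel, Sultana and Vetrivel \cite{ASV} for QVI, and to Cotrina and Z\'u\~niga \cite{CZ} for QEP.

Nesterov and Scrimali \cite{NS} treated QVI with an $L$-Lipschitz, $\mu$-strongly monotone operator. They obtained a unique solution and a linearly convergent method when the projection onto $\cK(u)$ is $\alpha$-Lipschitz in $u$ and $\alpha<\mu/L$. Quoc and Muu \cite{QM} carried the inner loop of this method over to equilibrium problems by means of dual gap functions. For moving sets, Wachsmuth \cite{W} gave a short proof of unique solvability of the QVI, showed that the threshold $\mu/L$ is sharp, and improved it for gradient operators. The main result of Aussel, Jauny, Sultana and Valecha \cite[Theorem 2]{AJSV} extends the theorem of Nesterov and Scrimali to projected solutions of QEP, with Lipschitz continuity replaced by a Lipschitz-type inequality for $f$.

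That result cannot be proved as printed, because it is false (Example \ref{ex}). Its proof uses \cite[Lemma 1(i)]{AJSV}, which wrongly asserts that the Lipschitz-type inequality makes the subgradient map $x\mapsto\partial_2f(x,x)$ $L$-Lipschitz. In this paper we assume an angle condition, weaker than the conclusion of that lemma, and prove everything the theorem claims (Theorem \ref{main}). We also show that the angle condition is necessary in a precise sense (Proposition \ref{nec}). The proof needs no gap function, and it does not call on the convergence theorem of \cite{QM}, which supplies the rate in \cite{AJSV}. Beyond elementary convexity, it uses only Banach's principle and the solvability of strongly monotone variational inequalities. The proximal point method of \cite{AJSV} is a separate matter and is not discussed.

Section \ref{prelim} fixes the notation. Section \ref{algos} contains the corrected theorem, its proof and the necessity result. The counterexamples are in Section \ref{counter}, and generalized Nash equilibrium problems are treated in Section \ref{gnep}.

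\section{Basic Concepts}\label{prelim}

Throughout, $\cC$, $\cD$ and the values of $\cK$ are non-empty closed convex subsets of $\R^n$, and $\cA=\overline{co}(\cK(\cC))$. The metric projection $P_\cD$ is characterized by
\begin{equation}\label{proj}
x=P_\cD(p)\iff x\in\cD\ \text{ and }\ \ip{x-p}{z-x}\ge0,\quad\forall\,z\in\cD .
\end{equation}
It is monotone, and both $P_\cD$ and $\mathrm{Id}-P_\cD$ are non-expansive.

\begin{definition}\cite{CZ}
A point $\bar x\in\cC$ is a \emph{projected solution} of QEP$(f,\cK)$ if $\bar x=P_\cC(\bar y)$ for some solution $\bar y$ of EP$(f,\cK(\bar x))$.
\end{definition}

\begin{definition}\cite{QM}
On a convex set $X$, the bifunction $f$ is \emph{Lipschitz-type continuous} with parameter $L>0$ if
\begin{equation}\label{lip}
f(x,y)+f(y,z)\ge f(x,z)-L\norm{y-x}\norm{z-y},\quad\forall\,x,y,z\in X,
\end{equation}
and \emph{strongly monotone} with parameter $\mu>0$ if
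\begin{equation}\label{mon}
f(x,y)+f(y,x)\le-\mu\norm{x-y}^2,\quad\forall\,x,y\in X.
\end{equation}
\end{definition}

We keep the standing assumption of \cite{AJSV} on $f:X\times X\to\R$.

\begin{assumption}\label{A1}
For every $x\in X$, we have $f(x,x)=0$, the function $f(x,\cdot)$ is convex and continuous, and $f(\cdot,x)$ is upper semi-continuous.
\end{assumption}

Put $\partial_2f(x,x)=\{\xi\in\R^n\mid f(x,y)\ge\ip{\xi}{y-x},\ \forall\,y\in X\}$. Under \eqref{mon}, an equilibrium problem has at most one solution, and
\begin{equation}\label{submon}
\ip{\xi-\eta}{x-y}\ge-f(x,y)-f(y,x)\ge\mu\norm{x-y}^2
\end{equation}
whenever $\xi\in\partial_2f(x,x)$ and $\eta\in\partial_2f(y,y)$. We shall use the following textbook fact.

\begin{lemma}\cite[Theorem 2.3.3]{FP}\label{VI}
Let $F:\cD\to\R^n$ be continuous, and suppose that $\ip{F(x)-F(y)}{x-y}\ge\mu\norm{x-y}^2$ on $\cD$ for some $\mu>0$. Then some $a\in\cD$ satisfies $\ip{F(a)}{z-a}\ge0$ for all $z\in\cD$.
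\end{lemma}

\section{Iterative Algorithm for Projected Solutions}\label{algos}

\subsection{The Strongly Monotone QEP and its Convergence Analysis}

The hypothesis on the constraint map is
\begin{equation}\label{K}
\norm{P_{\cK(u)}(z)-P_{\cK(v)}(z)}\le\alpha\norm{u-v},\quad\forall\,u,v\in\cC,\ z\in\R^n .
\end{equation}
It holds for a moving set $\cK(u)=\nu(u)+\cD$ with $\nu$ $\alpha$-Lipschitz \cite[Lemma 3.2]{NS}, since then $P_{\cK(u)}(z)=z-(\mathrm{Id}-P_\cD)(z-\nu(u))$.

We begin with the inner loop, which is \cite[Algorithm 1]{AJSV} and comes from \cite{NS,QM}. (The sum $S_j$ is misprinted in \cite{AJSV} as starting from $i=1$, which would make every $S_j$ zero.) Each function minimized below is continuous and strongly convex, so it has exactly one minimizer on $\cD$.

\begin{algorithm}[H]
\caption{Inner loop for EP$(f,\cD)$}\label{inner}
\begin{algorithmic}
\Statex \textbf{Notation:} $Q(v)=\arg\min_{w\in\cD}\{f(v,w)+\frac L2\norm{w-v}^2\}$, and
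\[
S_j=\sum_{i=0}^j\lambda_i,\qquad \Psi_j(z)=\sum_{i=0}^j\lambda_i\Big[f(w_i,z)+\frac\mu2\norm{z-w_i}^2\Big].
\]
\Statex \textbf{Initialization:} Given $\hat y\in\cD$ and $N\in\mathbb N$, set $\lambda_0=1$ and $w_0=Q(\hat y)$.
\Statex \textbf{Iteration:} For $j=0,\dots,N-1$, set
\[
z_j=\arg\min_{z\in\cD}\Psi_j(z),\qquad w_{j+1}=Q(z_j),\qquad \lambda_{j+1}=\frac\mu LS_j .
\]
\Statex \textbf{Output:} $\tilde y_N(\cD,\hat y)=S_N^{-1}\sum_{i=0}^N\lambda_iw_i$.
\end{algorithmic}
\end{algorithm}

The next estimate is \cite[Proposition 1]{AJSV}, with the constant $4$ in place of $5$.

\begin{proposition}\label{rate}
Suppose $f$ satisfies \textbf{A}\,\ref{A1}, \eqref{lip} and \eqref{mon} on $\cD$, and let $\bar y$ solve EP$(f,\cD)$. Then
\[
\norm{\tilde y_N(\cD,\hat y)-\bar y}\le\frac{4L}{\mu}\exp\Big\{-\frac{N\mu}{2(L+\mu)}\Big\}\norm{\hat y-\bar y}.
\]
\end{proposition}

\begin{proof}
Let $v,z\in\cD$ and $w=Q(v)$. The optimality condition for $w$ is
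\begin{equation}\label{opt}
f(v,z)-f(v,w)\ge L\ip{v-w}{z-w}.
\end{equation}
Together with \eqref{lip} and the inequality $2st\le s^2+t^2$, it gives
\begin{equation}\label{key}
f(w,z)\ge L\big(\ip{v-w}{z-w}-\norm{v-w}\norm{z-w}\big)\ge-\frac L2\norm{z-v}^2 .
\end{equation}
The function $\Psi_j$ is strongly convex with modulus $\mu S_j=L\lambda_{j+1}$. Hence, by \eqref{key} with $v=z_j$,
\[
\Psi_{j+1}(z)\ge\Psi_j(z_j)+\lambda_{j+1}\Big[\frac L2\norm{z-z_j}^2+f(w_{j+1},z)\Big]\ge\Psi_j(z_j),
\]
so $\min_\cD\Psi_j$ does not decrease with $j$. Also $f(w_i,\bar y)\le-\mu\norm{w_i-\bar y}^2$, by \eqref{mon} and $f(\bar y,w_i)\ge0$. By convexity of the squared norm,
\begin{equation}\label{chain}
\min_\cD\Psi_0\le\Psi_N(\bar y)\le-\frac\mu2\sum_{i=0}^N\lambda_i\norm{w_i-\bar y}^2\le-\frac{\mu S_N}2\norm{\tilde y_N(\cD,\hat y)-\bar y}^2 .
\end{equation}

It remains to bound $\Psi_0$ from below. Put $r=\norm{\hat y-\bar y}$ and $s=\norm{\hat y-w_0}$. Using in turn the Cauchy--Schwarz inequality, \eqref{opt}, \eqref{mon} and \eqref{lip}, we get
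\begin{align*}
L(s^2-rs)&\le L\ip{\hat y-w_0}{\bar y-w_0}\le f(\hat y,\bar y)-f(\hat y,w_0)\\
&\le-f(\bar y,\hat y)-f(\hat y,w_0)\le Lrs-f(\bar y,w_0)\le Lrs .
\end{align*}
Thus $s\le2r$, and the first inequality in \eqref{key}, with $v=\hat y$, yields
\[
\Psi_0(z)\ge-4Lr\norm{z-w_0}+\frac\mu2\norm{z-w_0}^2\ge-\frac{8L^2r^2}{\mu}.
\]
Insert this in \eqref{chain}, and use $S_N^{-1}=\big(1-\frac{\mu}{L+\mu}\big)^N\le\exp\{-\frac{N\mu}{L+\mu}\}$.
\end{proof}

For $\alpha\in(0,\mu/L)$, put $\delta=1-\alpha L/\mu$. The outer loop is \cite[Algorithm 2]{AJSV}. Its choice of $N$ makes the factor in Proposition \ref{rate} at most $\delta/4$.

\begin{algorithm}[H]
\caption{Outer loop for QEP$(f,\cK)$}\label{outer}
\begin{algorithmic}
\Statex \textbf{Initialization:} Take $y_0\in\R^n$ and a natural number $N\ge\frac{2(L+\mu)}{\mu}\ln\frac{20L}{\mu-\alpha L}$.
\Statex \textbf{Iteration:} For $k=0,1,\dots$, set
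\[
x_k=P_\cC(y_k),\qquad\hat y_k=P_{\cK(x_k)}(y_k),\qquad y_{k+1}=\tilde y_N(\cK(x_k),\hat y_k).
\]
\end{algorithmic}
\end{algorithm}

We write $T(u)$ for the solution of EP$(f,\cK(u))$. Hypotheses (a)--(c) and the conclusion below are those of \cite[Theorem 2]{AJSV}. Hypothesis (d) is the correction.

\begin{theorem}\label{main}
Let $f:\cA\times\cA\to\R$ satisfy \textbf{A}\,\ref{A1}. Suppose that
\begin{enumerate}[label=(\alph*)]
\item $f$ satisfies \eqref{lip} with parameter $L>0$ on each set $\cK(u)$, $u\in\cC$;
\item $f$ satisfies \eqref{mon} with parameter $\mu>0$ on $\cA$;
\item $\cK$ satisfies \eqref{K} for some $\alpha\in(0,\mu/L)$;
\item there is a continuous map $F:\cA\to\R^n$ with $F(x)\in\partial_2f(x,x)$ and
\begin{equation}\label{angle}
\ip{F(x)-F(y)}{x-y}\ge\frac\mu L\norm{F(x)-F(y)}\norm{x-y},\quad\forall\,x,y\in\cA .
\end{equation}
\end{enumerate}
Then QEP$(f,\cK)$ has exactly one projected solution $\bar x$, and the iterates of Algorithm \ref{outer} satisfy
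\begin{equation}\label{concl}
\norm{x_k-\bar x}\le\frac1\delta\exp\Big\{-\frac\delta2k\Big\}\norm{y_0-T(x_0)},\quad\forall\,k\ge0 .
\end{equation}
\end{theorem}

\begin{proof}
Let $u\in\cC$. By \eqref{submon} and Lemma \ref{VI}, some $a\in\cK(u)$ satisfies
\begin{equation}\label{vi}
f(a,z)\ge\ip{F(a)}{z-a}\ge0,\quad\forall\,z\in\cK(u).
\end{equation}
So $T(u)$ is well defined and equals $a$. Let also $v\in\cC$ and $b=T(v)$, and for $t>0$ put $p=a-tF(a)$ and $q=b-tF(b)$. By \eqref{proj} and \eqref{vi}, $a=P_{\cK(u)}(p)$ and $b=P_{\cK(v)}(q)$. The monotonicity of $P_{\cK(v)}$ and (c) give
\[
\ip{a-b}{q-p}\le\ip{P_{\cK(u)}(p)-P_{\cK(v)}(p)}{q-p}\le\alpha\norm{u-v}\norm{q-p}.
\]
Dividing by $t$ and letting $t\to\infty$, we obtain
\[
\ip{a-b}{F(a)-F(b)}\le\alpha\norm{u-v}\norm{F(a)-F(b)}.
\]
If $a\ne b$, then $F(a)\ne F(b)$ by \eqref{submon}. Thus \eqref{angle} yields
\[
\norm{T(u)-T(v)}\le\frac{\alpha L}\mu\norm{u-v}=(1-\delta)\norm{u-v}.
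\]
By Banach's principle, $T\circ P_\cC$ has a unique fixed point $\bar y\in\R^n$. Projected solutions are exactly the projections onto $\cC$ of such fixed points, so $\bar x=P_\cC(\bar y)$ is the only one.

Put $e_k=\norm{y_k-\bar y}$. Since $\norm{T(x_k)-\bar y}\le(1-\delta)e_k$, we have
\begin{equation}\label{res}
\delta e_k\le\norm{y_k-T(x_k)}\le2e_k .
\end{equation}
As $T(x_k)\in\cK(x_k)$, the point $\hat y_k$ is no farther from $T(x_k)$ than $y_k$ is. By Proposition \ref{rate} and \eqref{res},
\[
e_{k+1}\le\norm{y_{k+1}-T(x_k)}+\norm{T(x_k)-\bar y}\le\frac\delta4\cdot2e_k+(1-\delta)e_k=\Big(1-\frac\delta2\Big)e_k .
\]
Hence $\norm{x_k-\bar x}\le e_k\le\exp\{-\delta k/2\}\,e_0$, and \eqref{res} with $k=0$ gives \eqref{concl}.
\end{proof}

\begin{remark}\label{covers}
By \eqref{submon}, any $L$-Lipschitz selection $F(x)\in\partial_2f(x,x)$ satisfies (d). The proof in \cite{AJSV} relies on this Lipschitz property, so Theorem \ref{main} covers every case in which that proof applies. The iteration count $k_\epsilon$ of \cite[Corollary 3.1]{AJSV} follows from \eqref{concl} unchanged. Maps satisfying an inequality of the form \eqref{angle} are known as delta-monotone maps \cite{Ko}.
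\end{remark}

\begin{remark}
Three ideas above are borrowed. The monotonicity of $\min_\cD\Psi_j$ underlies the method in \cite{NS,QM}. The limit $t\to\infty$ goes back to \cite[Theorem 4.1]{NS}. The bounds $s\le2r$ and $8L^2r^2/\mu$ appear in \cite{AJSV}, the latter as a bound on a gap function.

The savings are also three. We apply that bound directly to $\Psi_0$ and evaluate $\Psi_N$ at the solution, so that the single line \eqref{chain} replaces the theory of the dual gap function. The contraction estimate comes from one use of the monotonicity of a projection. Finally, we follow the distance to the fixed point instead of the residual, so consecutive subproblems need not be compared.
\end{remark}

\subsection{Necessity of the Angle Condition}

For $\eta\in\R^n$, consider the linear perturbation $f_\eta(x,y)=f(x,y)-\ip{\eta}{y-x}$. Passing from $f$ to $f_\eta$ preserves \textbf{A}\,\ref{A1}, \eqref{lip} and \eqref{mon}, with the same parameters. The next result shows that uniqueness for all these bifunctions forces \eqref{angle}. It is in the spirit of the linear examples of Wachsmuth \cite[Theorems 3.6 and 3.7]{W}.

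\begin{proposition}\label{nec}
Let $f$ satisfy \textbf{A}\,\ref{A1}, \eqref{lip} and \eqref{mon} on $\R^n$. Suppose that some $\xi\in\partial_2f(x,x)$ and $\eta\in\partial_2f(y,y)$ satisfy
\[
\ip{\xi-\eta}{x-y}<\frac\mu L\norm{\xi-\eta}\norm{x-y}.
\]
Then there is a moving set $\cK$ on $\cC=\R^n$, satisfying (c), for which $x$ and $y$ are distinct projected solutions of QEP$(f_\eta,\cK)$.
\end{proposition}

\begin{proof}
The strict inequality forces $x\ne y$ and $\xi\ne\eta$. Put
\[
e=\frac{\xi-\eta}{\norm{\xi-\eta}},\qquad\alpha=\frac{\ip{e}{x-y}}{\norm{x-y}},\qquad\cK(u)=\{z\mid\ip{e}{z-y}\ge\alpha\norm{u-y}\}.
\]
Then $0<\alpha<\mu/L$, by \eqref{submon} and the hypothesis. Since $\cK(u)=\alpha\norm{u-y}e+\cK(y)$, condition (c) holds. We have $y\in\cK(y)$, and $f_\eta(y,z)\ge0$ for all $z$. Moreover, $\cK(x)=\{z\mid\ip{e}{z-x}\ge0\}$ contains $x$, and on this set $f_\eta(x,z)\ge\ip{\xi-\eta}{z-x}\ge0$.
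\end{proof}

\begin{remark}
The converse holds without any continuity of subgradients. Let $f$ satisfy \textbf{A}\,\ref{A1}, \eqref{lip} and \eqref{mon} on $\R^n$, and suppose that no pair $\xi,\eta$ as in Proposition \ref{nec} exists. Under \textbf{A}\,\ref{A1} and \eqref{mon}, the equilibrium problem is solvable on every non-empty closed convex set \cite{BO}, so $a=T(u)$ exists. It minimizes the finite convex function $f(a,\cdot)$ on $\cK(u)$, so some element of $\partial_2f(a,a)$ can replace $F(a)$ in \eqref{vi}. The rest of the proof is unchanged, and it applies equally to each $f_\eta$. Hence the conclusion of Theorem \ref{main} holds for all $f_\eta$ and all $\cC,\cK$ satisfying (c) if and only if the angle inequality holds for all pairs of subgradients.
\end{remark}

\section{Counterexamples}\label{counter}

Conditions \eqref{lip} and \eqref{mon} do not change when a term $\varphi(y)-\varphi(x)$ is added to $f$, whereas $T$ does. We use this to refute each conclusion of \cite[Theorem 2]{AJSV}.

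\begin{example}\label{ex}
Let $\alpha\in(0,1)$ and $\rho,\beta\in\R$, put $c=2\rho/\alpha$, and let $I$ be $\R$ or $[-1,1]$. On $\R^2$ define
\begin{gather*}
h(y)=\tfrac12\norm y^2+\tfrac12(y_1-cy_2)^2,\qquad f(x,y)=h(y)-h(x)-\tfrac12\norm{y-x}^2,\\
\cC=I\times I,\qquad\cK(u)=I\times\{\alpha(u_1+\beta)\}.
\end{gather*}
The bifunction $f$ is a polynomial, is convex in $y$, and vanishes on the diagonal. Further,
\[
f(x,y)+f(y,z)-f(x,z)=\ip{y-x}{z-y},\qquad f(x,y)+f(y,x)=-\norm{x-y}^2 .
\]
So \textbf{A}\,\ref{A1}, \eqref{lip} and \eqref{mon} hold on all of $\R^2$ with $L=\mu=1$. The map $\cK$ is a moving set and satisfies (c). Thus every hypothesis of \cite[Theorem 2]{AJSV} is met.

The gradient of $f(x,\cdot)$ at $x$ is $\nabla h(x)$, so $T(u)$ is the minimizer of $h$ on $\cK(u)$. For fixed $y_2$, the minimum over $y_1\in I$ is attained at $P_I(cy_2/2)$. Therefore
\[
T(u)=\big(P_I(\rho(u_1+\beta)),\ \alpha(u_1+\beta)\big).
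\]
In the three cases below $\cK(\cC)\subseteq\cC$, so the projected solutions are the fixed points of $T$.
\begin{enumerate}[label=(\roman*)]
\item \emph{Existence fails.} For $I=\R$ and $\rho=\beta=1$, a fixed point would satisfy $u_1=u_1+1$.
\item \emph{Uniqueness fails.} For $I=[-1,1]$, $\rho=1$ and $\beta=0$, every point $(t,\alpha t)$ with $|t|\le1$ is a solution.
\item \emph{Convergence fails although the solution is unique.} For $I=[-1,1]$, $\rho=-1$ and $\beta=0$, the only solution is $0$. Since $f(v,w)+\frac12\norm{w-v}^2=h(w)-h(v)$, every $w_j$ in Algorithm \ref{inner} is the exact solution of the subproblem. Algorithm \ref{outer}, started at $(1,0)$, therefore iterates $T$, and the first coordinate of its $k$-th iterate is $(-1)^k$.
\end{enumerate}
\end{example}

Multiplying $f$ by $\mu$ gives (i) and (ii) for any $L\ge\mu>0$ and any $\alpha\in(0,\mu/L)$. So the statement cannot be repaired by a smaller positive threshold for $\alpha$ depending only on $L$ and $\mu$.

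Case (i) also refutes \cite[Lemma 1(i)]{AJSV}. There $\cA=\R^2$ and $\partial_2f(x,x)=\{\nabla h(x)\}$, and $\nabla h$ has Lipschitz constant $2+c^2>L$. The proof of that lemma estimates the difference of two subgradients only in the direction $y-x$, and then takes the estimate for a bound on its norm.

\section{Application to Generalized Nash Equilibrium Problems}\label{gnep}

Consider finitely many players $i\in\Lambda$. Player $i$ has a non-empty closed convex strategy set $C_i\subseteq\R^{n_i}$, a profit function $\theta_i:\R^n\to\R$, and a constraint map $K_i:\cC\rightrightarrows\R^{n_i}$ with non-empty closed convex values. Here $n=\sum_in_i$ and $\cC=\prod_iC_i$. A projected solution of this game is a point $\bar x=P_\cC(\bar y)$, where $\bar y$ is a Nash equilibrium for the strategy sets $K_i(\bar x)$ \cite{ASV}. Put
\[
\cK=\prod_{i\in\Lambda}K_i,\qquad G(y)=(-\nabla_{y_i}\theta_i(y))_{i\in\Lambda},\qquad f(y,z)=\ip{G(y)}{z-y}.
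\]
The following is \cite[Corollary 5.1]{AJSV}, which needs no correction.

\begin{corollary}
Suppose that
\begin{enumerate}[label=(\roman*)]
\item each $\theta_i$ is continuously differentiable, and concave in the variable of player $i$;
\item on $\cA$, the map $G$ is $L$-Lipschitz and $f$ is strongly monotone with parameter $\mu$;
\item $\cK$ satisfies \eqref{K} for some $\alpha\in(0,\mu/L)$.
\end{enumerate}
Then the game has exactly one projected solution $\bar x$, and the iterates of Algorithm \ref{outer} satisfy \eqref{concl}.
\end{corollary}

\begin{proof}
By (i) and the product form of $\cK(x)$, the Nash equilibria for the sets $K_i(x)$ are the solutions of EP$(f,\cK(x))$. The identity $f(x,y)+f(y,z)-f(x,z)=\ip{G(y)-G(x)}{z-y}$ gives (a). By Remark \ref{covers}, (d) holds with $F=G$. Now apply Theorem \ref{main}.
\end{proof}

\section{Conclusion}

The Lipschitz-type inequality and strong monotonicity control the algorithm on a fixed constraint set. They do not control how the solution moves with the set, and for this reason \cite[Theorem 2]{AJSV} fails as printed. The angle condition \eqref{angle} supplies what is missing. With it, existence, uniqueness and the stated rate follow from the inequality \eqref{key}, the monotonicity of projections and Banach's principle.

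\end{document}
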